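# SMOOTH NEAR-OPTIMUM ESTIMATORS OF REGRESSION FUNCTIONS, DERIVATIVES AND MODES FOR GENERAL DESIGNS

Claude

*Autonomous unpublished manuscript*

A function on $\mathbb R^d$ with a known bound on its $k$th derivatives is observed with independent normal errors of known variances. The design is any finite set that identifies polynomials of degree below $k$. We construct one smooth linear estimate whose derivatives of order below $k$ all have minimax mean square error at every point, up to a factor depending only on $k$ and $d$. For $d=1$ the estimate can also be made smoothest. Near every point and for every $\mu>k$, its $\mu$th derivative has the least maximal mean square compatible with a prescribed accuracy of the lower derivatives, up to design-free factors in accuracy and in smoothness. In the plane a smoothest estimate need not exist. For $k\ge3$ and designs that become dense, the maximizer of our estimate locates a nondegenerate mode at the optimal rate.

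*AMS subject classification.* Primary 62G08; secondary 62C20, 41A65.

*Key words and phrases.* Estimation of derivatives, irregular design, smooth kernels, minimax risk, Whitney extension.

## 1. Introduction: accuracy and smoothness for a general design.

An estimated curve is often differentiated, for instance in order to locate a mode (Eddy, 1980). Müller (1984) therefore proposed to choose a kernel by minimizing the variance of the $\mu$th derivative of the estimate, and he solved this problem for kernels with given support and moments. Related variational problems were treated by Gasser, Müller and Mammitzsch (1985), Granovsky and Müller (1991), Müller (1991) and Yamasaki and Tanaka (2023). This theory compares kernels with other kernels, and it presupposes observations that are locally evenly spread.

Behind it are two questions which make sense for any design and any estimate. Can one curve be accurate together with all its derivatives? How smooth can such a curve be?

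Let
$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $t_i\in\mathbb R^d$ and the $\varepsilon_i$ are independent $N(0,\sigma_i^2)$ with known $\sigma_i>0$. Fix an integer $k\ge1$. Write $|\nabla^ju|=\max_{|\alpha|=j}|\partial^\alpha u|$ and $[u]=\operatorname{ess\,sup}|\nabla^ku|$. Let $W$ be the space of $C^{k-1}$ functions on $\mathbb R^d$ whose derivatives of order $k-1$ are Lipschitz. We assume
$$g\in\mathcal G:=\{u\in W:[u]\le1\}.$$
Any other known bound reduces to this one by scaling. Our only assumption on the design is that no nonzero polynomial of degree below $k$ vanishes at all $t_i$. Without it, the minimax risk for $g(x)$ is infinite at almost every $x$.

For an operator $D=\sum_{|\alpha|<k}c_\alpha\partial^\alpha$ let
$$R(x,D)=\inf_T\sup_{g\in\mathcal G}E\,(T-Dg(x))^2,$$
where $T$ ranges over all statistics and may be tailored to $x$ and $D$. An estimate $\hat g$ with $C^{k-1}$ paths is called *$\lambda$-accurate*, $\lambda\ge1$, if
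$$\sup_{g\in\mathcal G}E\,(D\hat g(x)-Dg(x))^2\le\lambda^2R(x,D)\qquad\text{for all }x\text{ and all }D.\tag{1.2}$$
Its *roughness* of order $\mu\ge k$ is
$$S_\mu(\hat g,x)=\sup_{g\in\mathcal G}\ \max_{|\alpha|=\mu}\big(E\,(\partial^\alpha\hat g(x))^2\big)^{1/2}.\tag{1.3}$$
A *$C^\mu$ estimate* is one with $C^\mu$ paths and locally bounded $S_\mu$. A *linear* estimate has the form $\sum_iK_i(x)Y_i$.

A *bandwidth* will mean a positive function on $\mathbb R^d$ with Lipschitz constant at most 1. With $\Lambda=\sum_i\sigma_i^{-2}\delta_{t_i}$ and closed balls $B(x,r)$, the basic example is
$$h(x)=\min\{r:\ r^{2k}\Lambda(B(x,r))\ge1\}.\tag{1.4}$$

We prove the following. No constant depends on $n$, on the points or on the variances.

1. There is a $C$-accurate linear $C^\infty$ estimate with $S_\mu\le C_\mu h^{k-\mu}$ for all $\mu\ge k$ (Theorem 3.4).
2. Let $b\ge h$ be a bandwidth. If some accurate estimate, linear or not, has roughness $O(b^{k-\mu})$ for one $\mu>k$, then an accurate linear estimate has roughness $O(b^{k-j})$ for all $j$ from $k$ up to any given order (Theorem 4.2).
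3. Each $\lambda$ determines a function $b_\lambda$ such that every $\lambda$-accurate $C^\mu$ estimate, $\mu>k$, has roughness at least $c\,b_\lambda(x)^{k-\mu}$ somewhere within distance $Cb_\lambda(x)$ of $x$ (Theorem 5.1). For $d=1$, a single $C\lambda$-accurate linear estimate with windows of length $O(b_\lambda)$ attains this order for all $x$ and all $\mu>k$ (Theorem 5.3).
4. For $d=k=2$ a smoothest estimate in this sense need not exist (Theorem 5.4).

Modes are treated in Section 6. All optimality statements hold up to constant factors, which we have not tried to make small.

For one pair $(x,D)$, linear estimates are nearly minimax under any design (Ibragimov and Khasminskii, 1984; Donoho, 1994; compare Sacks and Ylvisaker, 1978). These separate estimates need not be the derivatives of one function. Stone (1982) asked whether the derivative of an optimal estimate is again optimal. For regular designs see Efromovich (1998) and Charnigo and Srinivasan (2011). If the class is an ellipsoid, one spline is minimax among linear estimates for all linear functionals (Li, 1982), but that argument requires a Hilbert norm.

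For irregular designs on the line, local rates given by a logarithmic version of (1.4) were obtained under regularity or doubling conditions by Gaïffas (2009) and by Schmidt-Hieber and Zamolodtchikov (2024). For densities, Bertin and Klutchnikoff (2026) show that local polynomials with scalar bandwidths can miss the optimal rate at a cusp, even for a single value.

Item 1 rests on a connection with Whitney's extension problem. When the errors are independent, the sets of Taylor polynomials that cannot be distinguished from zero are Whitney convex in the sense of Fefferman (2005b). Lemma 3.3 is a mean square form of his linear extension theorem (Fefferman, 2009; see also Luli, 2010), and we claim no novelty for it as an extension result. We include a short proof of the form that we need. Its monotone index sets and rescaling argument come from Fefferman (2005a), and its use of translation invariant subspaces follows Carruth, Frei-Pearson, Israel and Klartag (2020). Those theorems control one global norm of one order. Items 2–4 concern all orders and all locations and need further arguments.

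## 2. Local estimates and their combination.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $k$ and the orders of the derivatives involved. For a random variable $X\ge0$, the notation $X\preceq a$ means that $EX^2\le Ca^2$ for every $g\in\mathcal G$.

Let $\mathcal P$ be the space of polynomials of degree below $k$, and let $J_xu\in\mathcal P$ be the Taylor polynomial of $u$ at $x$. With $\|\cdot\|_\Lambda$ the norm of $L^2(\Lambda)$, put
$$\|u\|=\max([u],\|u\|_\Lambda),\qquad \|P\|_x=\inf\{\|u\|:J_xu=P\},\qquad \omega(x,D)=\sup_{\|u\|\le1}Du(x).$$
By assumption $\|\cdot\|_\Lambda$ is a norm on $\mathcal P$. Also $\|u-J_xu\|_\Lambda$ is bounded by a multiple of $[u]$, locally uniformly in $x$. Hence $\|\cdot\|_x$ is a norm, $\omega(x,\cdot)$ is its dual norm, and $\omega(\cdot,D)$ is locally bounded.

Let $|P|_{x,r}$ be the Euclidean norm of the coordinates
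$$p_\alpha=r^{|\alpha|-k}\,\partial^\alpha P(x)/\alpha!,\qquad|\alpha|<k.\tag{2.1}$$
It decreases in $r$. It changes by a bounded factor if $r$ does, or if $x$ moves by $O(r)$. Taylor's formula gives
$$|J_xu-J_yu|_{x,r}\le C[u]\,|x-y|/r\qquad\text{if }|x-y|\le r.\tag{2.2}$$

A *cutoff* for $B(x,r)$ is a smooth function $\theta$, supported in the interior of this ball, with $|\nabla^j\theta|\le C_jr^{-j}$ for all $j$. By Leibniz's rule $[\theta u]\le C([u]+|J_xu|_{x,r})$. Since also $\|\theta u\|_\Lambda\le C\|u\|_\Lambda$, the norm $N=\|\cdot\|$ satisfies
$$N(\theta u)\le C\big(N(u)+|J_xu|_{x,r}\big).\tag{2.3}$$

More generally, call a seminorm $N:W\to[0,\infty]$ *local* if it is finite on $C_c^\infty$, dominates $[\cdot]$, satisfies (2.3), and induces a norm $N_x(P)=\inf\{N(u):J_xu=P\}$ on $\mathcal P$ for each $x$. For such $N$,
$$N_x(J_x(\theta P))\le C\big(N_x(P)+|P|_{x,r}\big)\qquad\text{if }|\nabla^j\theta(x)|\le Cr^{-j}\text{ for }j<k.\tag{2.4}$$
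To see this, replace $\theta$ by a cutoff with the same Taylor polynomial at $x$.

Given a bandwidth $\rho$ and $0<\eta\le1/8$, there are balls $B_l=B(z_l,\eta\rho(z_l))$ and cutoffs $\theta_l$ for them with $\sum_l\theta_l=1$. The family is locally finite, each ball meets at most $C$ others, and the constants do not depend on $\eta$. This is the standard Whitney construction, starting from a maximal disjoint family of balls $B(z,\eta\rho(z)/8)$. We call it an *$(\eta,\rho)$-cover*.

The first lemma is the duality argument underlying Donoho (1994).

**LEMMA 2.1.** *Let $Z$ be a vector space with a seminorm $p$, and let $V$ be a normed space of dimension $m$. Let $z\mapsto g_z\in W$ and $\Theta:Z\to V$ be linear, with $\|\Theta z\|_V\le p(z)+\|g_z\|_\Lambda$. Then there is a linear statistic $\hat\Theta$ such that, when $g=g_z$ in (1.1),*
$$E\|\hat\Theta-\Theta z\|_V^2\le m^2(1+p(z)^2).$$
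*Moreover,*
$$\omega(x,D)^2/7\le R(x,D)\le2\,\omega(x,D)^2.\tag{2.5}$$

PROOF. An Auerbach basis of $V$ reduces the first claim to $V=\mathbb R$. Regard $\Theta$ as a functional on the pairs $(z,(g_z(t_i))_i)\in Z\times\mathbb R^n$. By the Hahn–Banach theorem,
$$\Theta z=\ell(z)+\sum_i\xi_ig_z(t_i),\qquad|\ell|\le p,\qquad\sum_i\xi_i^2\sigma_i^2\le1.$$
Take $\hat\Theta=\sum_i\xi_iY_i$.

With $Z=W$ and $p=[\cdot]$ this gives the upper bound in (2.5). If $\|u\|\le1$, every test between $g=u$ and $g=-u$ has an error probability of at least $\Phi(-1)>1/7$. This gives the lower bound. ∎

**LEMMA 2.2.** *Take an $(\eta,\rho)$-cover, and let $G_l\in C^q(B_l)$, $q\ge k$, depend linearly on the data. Suppose that for $y\in B_l$ and $k\le j\le q$,*
$$\|J_y(G_l-g)\|_y\preceq a,\qquad|\nabla^jG_l(y)|\preceq a\rho(y)^{k-j},$$
*and that $|J_y(G_l-G_m)|_{y,\rho(y)}\preceq a$ for $y\in B_l\cap B_m$. Then $\hat g=\sum_l\theta_lG_l$ is $Ca$-accurate, and $S_j(\hat g,\cdot)\le Ca\rho^{k-j}$ for $k\le j\le q$. The constants may depend on $\eta$.*

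PROOF. Given $y$, choose $m$ with $\theta_m(y)\ne0$. Near $y$ we have $\hat g=G_m+\sum_l\theta_l(G_l-G_m)$, with boundedly many terms. By (2.4), $\|J_y(\hat g-g)\|_y\preceq a$, and (2.5) gives the accuracy. Leibniz's rule gives the bounds on $S_j$. ∎

## 3. A smooth accurate estimate for every design.

Lemma 2.1 provides a good estimate of $J_xg$ at each $x$. For an irregular design, neighboring estimates may differ by much more than Lemma 2.2 allows. We shall reconcile them in a bounded number of steps.

Fix a local seminorm $N$. Constants in this section may depend on the constant in (2.3). By John's theorem, each $N_x$ is within a factor $C$ of a Euclidean norm. Write the square of the latter as $p^T\Sigma^{-1}p$ in the coordinates (2.1), where $\Sigma=\Sigma(x,r)$. For $A\subset\mathcal M=\{\alpha:|\alpha|<k\}$ let $\Sigma_A$ be the principal submatrix, and put
$$v_A(x,r)=(\det\Sigma_A)^{1/2},\qquad v_\emptyset=1,\qquad v=\max_Av_A.$$
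Then $v_A(x,r)=v_A(x,1)\,r^{-w(A)}$, where $w(A)=\sum_{\alpha\in A}(k-|\alpha|)$.

Regard $\Sigma$ as a covariance matrix. Let $\Gamma$ be the matrix of regression coefficients of $p_{A^c}$ on $p_A$, and let $\Delta$ be the residual covariance. Let $\Pi P$ have coordinates $(p_A,\Gamma p_A)$. With $e=p_{A^c}-\Gamma p_A$,
$$p^T\Sigma^{-1}p=p_A^T\Sigma_A^{-1}p_A+e^T\Delta^{-1}e.$$
Conditional variances are ratios of determinants. So for $\alpha\in A$ and $\beta\notin A$,
$$(\Sigma_A^{-1})_{\alpha\alpha}=\frac{v_{A-\alpha}^2}{v_A^2},\qquad\Delta_{\beta\beta}=\frac{v_{A+\beta}^2}{v_A^2},\qquad\Gamma_{\beta\alpha}^2\le\frac{v_{A-\alpha+\beta}^2}{v_A^2},$$
where $+$ and $-$ denote insertion and deletion of an element. If all these ratios are at most $\kappa^2$, it follows that
$$N_x(\Pi P)\le C\kappa|P|_{x,r},\qquad|P-\Pi P|_{x,r}\le C\kappa N_x(P),\qquad|\Gamma_{\beta\alpha}|\le\kappa.\tag{3.1}$$

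Call $A$ *dominant* at $(x,r)$ if $v_A\ge cv$ there. Call it *monotone* if $\alpha\in A$, $\beta\in\mathcal M$ and $\beta\ge\alpha$ imply $\beta\in A$. For monotone $A$, the space
$$V_A=\{P\in\mathcal P:\partial^\alpha P(x)=0\text{ for }\alpha\in A\}$$
does not depend on $x$. It is the kernel of the projection $\Pi$. If $A$ is monotone and dominant at $(x,r)$, then (3.1) yields
$$P-\Pi P\in V_A,\qquad N_x(\Pi P)+|\Pi P|_{x,r}\le C|P|_{x,r},\tag{3.2}$$
and
$$|P+P'|_{x,r}\le C\big(N_x(P)+|P'|_{x,r}\big)\qquad\text{whenever }P+P'\in V_A.\tag{3.3}$$

**LEMMA 3.1.**

(a) *At every $(x,r)$ some monotone set is dominant.*

(b) *$v(x,r)\le Cv(y,r)$ if $|x-y|\le r$.*

(c) *A monotone set that is dominant at $(x,r)$ is dominant, with a smaller constant, at $(y,r)$ for $|x-y|\le cr$.*

PROOF. (a) Let $\kappa<1$ be a small constant. Use the new coordinates $\tilde p_\alpha=e^{s_0+s\cdot\alpha}p_\alpha$, where $(s_0,s)\in[0,T]^{d+1}$. The logarithm of the corresponding $\tilde v_A$ is affine in $(s_0,s)$, with the integer gradient $(\#A,\sum_{\alpha\in A}\alpha)$.

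For two sets with different gradients, the region where these logarithms differ by at most $\log(1/\kappa)$ has volume at most $2T^d\log(1/\kappa)$. For $T=T(\kappa,d,k)$ large, some point lies outside all such regions. Let $A$ maximize $\tilde v_A$ at this point. Then $v_A\ge cv$. Inserting, deleting or exchanging one element changes the gradient, so (3.1) holds in the new coordinates.

Suppose that $\alpha\in A$ and that $\beta\in\mathcal M\setminus A$ arises from $\alpha$ by raising its $i$th entry by one. Apply $\Pi$ to the $\alpha$th unit vector of the new coordinates. The result $P$ is within $C\kappa$ of that unit vector, and $N_x(P)+|P|_{x,r}\le C$. Let $P'=J_x(\theta P)$ with $\theta(z)=e^{-s_i}(z_i-x_i)/r$. By (2.4), $N_x(P')\le C$, where $C$ does not depend on $\kappa$ or $T$.

Multiplication by $\theta$ shifts the new coordinates, so $P'$ is within $C\kappa$ of the $\beta$th unit vector. Hence the $\beta$th coordinate of $P'-\Pi P'$ is $1+O(\kappa)$. By (3.1) it is $O(\kappa)$. For small $\kappa$ this is impossible, so $A$ is monotone.

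(b) Let $U_x$ and $U_{x,r}$ be the unit balls of $N_x$ and $|\cdot|_{x,r}$. By (2.2),
$$U_x\subset2U_y+C\frac{|x-y|}{r}\,U_{x,r}.\tag{3.4}$$
Since $\det(I+\Sigma)=\sum_Av_A^2$, the volume of $U_x+U_{x,r}$ in the coordinates (2.1) is comparable to $v(x,r)$. The change of coordinates from $x$ to $y$ has determinant one. Thus (3.4) proves (b).

(c) Let $\pi:\mathcal P\to\mathcal P/V_A$ be the quotient map. By (3.2), $\pi U_{x,r}\subset C\pi U_x$. For $|x-y|\le cr$, (3.4) then gives $\pi U_x\subset2\pi U_y+\frac12\pi U_x$, and hence $\pi U_x\subset4\pi U_y$. The volume of $\pi U_x$ in the coordinates $p_A$ is comparable to $v_A(x,r)$, and the change of base point again has determinant one. So $v_A(y,r)\ge cv_A(x,r)$, and (b) completes the proof. ∎

**LEMMA 3.2.** *Let $\rho$ be a bandwidth and $M=w(\mathcal M)$. There are bandwidths $\rho_1\ge\dots\ge\rho_{M+1}=\rho$ and a constant $\eta\in(0,1/8]$ with the following properties.*

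(a) *$|P|_{x,\rho_1(x)}\le CN_x(P)$ for all $x$ and $P$.*

(b) *For each $j\le M$ and each $z$, one monotone set is dominant at both $(y,\rho_j(y))$ and $(y,\rho_{j+1}(y))$ for all $y\in B(z,2\eta\rho_j(z))$.*

PROOF. As a function of $\log(1/r)$, $\log v(x,r)$ is convex and piecewise linear. It vanishes for large $r$, and its slopes are integers running from $0$ to $M$. Therefore
$$v(x,r)=\prod_{j=1}^M\max(1,r_j(x)/r)\tag{3.5}$$
for some $r_1(x)\ge\dots\ge r_M(x)>0$. For $\delta>0$ this implies
$$\min_{r\ge\delta}r^jv(x,r)=\prod_{i\le j}\max(r_i(x),\delta).$$
Take $\delta=|x-y|$, apply Lemma 3.1(b) and divide consecutive products. We obtain $r_j(x)\le C\max(r_j(y),|x-y|)$. Hence $\bar r_j(x)=\inf_y(r_j(y)+|x-y|)$ is a bandwidth with $cr_j\le\bar r_j\le r_j$. Put $r_{M+1}=\bar r_{M+1}=0$ and $\rho_j=\max(\bar r_j,\rho)$.

At $r=\rho_1(x)$ we have $v\le C$. So the diagonal of $\Sigma$ is bounded, which gives (a).

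For (b), let $s=\rho_j(z)$ and let $K$ be a large constant. Suppose first that $\rho_{j+1}(z)\ge s/K^3$. For small $\eta$, all the radii in question are then comparable to $s$, and Lemma 3.1(a), (c) apply.

Otherwise $s\le r_j(z)$ and $r_{j+1}(z)\le s/K^2$, so $r^jv(z,r)$ is constant on $[s/K^2,s]$. By Lemma 3.1(a), choose a monotone $A$ that is dominant at $(z,s/K)$. If $w(A)\ne j$, the ratio $v_A/v$ would be at least $cK>1$ at one end of this interval. Hence $w(A)=j$.

It follows that $A$ is dominant at $(z,s)$, and so at $(y,s)$. For $\bar r_{j+1}(y)\le r\le s$, (3.5) gives $v(y,r)\le C(s/r)^jv(y,s)$, while $v_A(y,r)=(s/r)^jv_A(y,s)$. Thus $A$ is dominant at these radii, and also at radii in $[s,2s]$. This covers $\rho_j(y)$ and $\rho_{j+1}(y)$. ∎

**LEMMA 3.3.** *Let $\rho$ be a bandwidth. Let $F\in W$ be nonrandom, possibly depending on $g$, with $[F]\le C$. Suppose that linear statistics $Q_x\in\mathcal P$, $x\in\mathbb R^d$, satisfy*
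$$N_x(Q_x-J_xF)\preceq1.\tag{3.6}$$
*Then they can be replaced by linear statistics that satisfy both (3.6) and*
$$|Q_x-Q_y|_{x,\rho(x)}\preceq1\qquad\text{for }|x-y|\le\rho(x)/2.\tag{3.7}$$

PROOF. By Lemma 3.2(a) and (2.2), the given statistics satisfy (3.7) with $\rho_1$ in place of $\rho$. It suffices to pass from $\rho_j$ to $\rho_{j+1}$.

Take an $(\eta,\rho_j)$-cover, and let $A_l$ be the set that Lemma 3.2(b) assigns to $z_l$. For $y$ in the doubled ball $2B_l$, let $\Pi_{l,y}$ be the corresponding projection at $y$, and put
$$Q_{l,y}=Q_y-\Pi_{l,y}(Q_y-Q_{z_l}).$$
By (3.2) and the induction hypothesis,
$$Q_{l,y}-Q_{z_l}\in V_{A_l},\qquad N_y(Q_{l,y}-Q_y)+|Q_{l,y}-Q_y|_{y,\rho_j(y)}\preceq1.\tag{3.8}$$

Let $y,y'\in2B_l$, $r=\rho_{j+1}(y)$ and $|y-y'|\le r$. The polynomial
$$Q_{l,y}-Q_{l,y'}=(Q_{l,y}-J_yF)-(Q_{l,y'}-J_{y'}F)+(J_yF-J_{y'}F)$$
lies in $V_{A_l}$. By (3.6), (3.8), (3.4) and (2.2), it has the form $P+P'$ with $N_y(P)+|P'|_{y,r}\preceq1$. So (3.3) gives
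$$|Q_{l,y}-Q_{l,y'}|_{y,r}\preceq1.\tag{3.9}$$

Define
$$Q'_y=\sum_lJ_y(\theta_lQ_{l,y})=Q_y+\sum_lJ_y\big(\theta_l(Q_{l,y}-Q_y)\big).$$
By (2.4) and (3.8), $Q'$ satisfies (3.6).

Now let $|y-y'|\le\eta r/4$. If one of these two points lies in $B_l$, both lie in $2B_l$. Summing over such $l$,
$$Q'_y-Q'_{y'}=\sum_l(J_y-J_{y'})\big(\theta_l(Q_{l,y}-Q_y)\big)+\sum_lJ_{y'}\big(\theta_l(Q_{l,y}-Q_{l,y'})\big).$$
By (3.8), $[\theta_l(Q_{l,y}-Q_y)]\preceq1$, so (2.2) bounds the first sum in the norm $|\cdot|_{y,r}$. The second sum is bounded by (3.9), since $r\le\rho_j(y)$. Dividing a segment into boundedly many pieces extends the bound to $|y-y'|\le r/2$. ∎

**THEOREM 3.4.** *For every design that identifies $\mathcal P$ there is a linear estimate $\hat g$ with $C^\infty$ weights which is $C(d,k)$-accurate and satisfies*
$$S_\mu(\hat g,x)\le C(d,k,\mu)\,h(x)^{k-\mu}\qquad\text{for all }x\text{ and all }\mu\ge k.$$

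PROOF. Multiply $P\in\mathcal P$ by a cutoff for $B(x,h(x)/2)$ that equals one near $x$. By (1.4), this shows that
$$\|P\|_x\le C|P|_{x,h(x)}.\tag{3.10}$$
Lemma 2.1 gives linear statistics with $\|Q_x-J_xg\|_x\preceq1$. Modify them by Lemma 3.3, with $N=\|\cdot\|$, $F=g$ and $\rho=h$. On a $(1/8,h)$-cover put $G_l=Q_{z_l}$. For $y\in B_l$,
$$J_y(G_l-g)=(Q_{z_l}-Q_y)+(Q_y-J_yg).$$
So (3.6), (3.7) and (3.10) give the hypotheses of Lemma 2.2 for every $q$. ∎

## 4. Linear estimates are as smooth as nonlinear ones.

The bandwidth $h$ can be needlessly small, for example near an isolated precise observation. We now consider larger ones.

Let $\tilde g$ be a $\lambda$-accurate $C^\mu$ estimate, and let $F=E_g\tilde g$ with $g\in\mathcal G$. For $|\alpha|<k$ and for $|\alpha|=\mu$, the function $E_g\partial^\alpha\tilde g$ is continuous by uniform integrability. By Fubini's theorem it is the distributional derivative $\partial^\alpha F$. Hence $F\in C^\mu$, and by (2.5)
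$$\|J_y(F-g)\|_y\le\sqrt2\,\lambda,\qquad|\nabla^\mu F(y)|\le S_\mu(\tilde g,y).\tag{4.1}$$

The difference $F-g$ may be very large in directions that the design determines poorly. The next lemma shows that its large part is locally a polynomial of degree below $k$.

**LEMMA 4.1.** *Let $\mu>k$, $a\ge1$, $r\ge h(x)$ and $g\in\mathcal G$. Suppose that $F\in C^\mu$ satisfies*
$$\|J_y(F-g)\|_y\le a,\qquad|\nabla^\mu F(y)|\le ar^{k-\mu}\qquad\text{for }y\in B(x,r/2).$$
*Then $|\nabla^jF|\le Car^{k-j}$ on $B(x,r/2)$ for $k\le j\le\mu$.*

PROOF. Take $x=0$, and subtract $J_0g$ from both $F$ and $g$. Let $\nu$ be the restriction of $\Lambda$ to $B(0,r)$, normalized to mass one.

If $\|u\|\le1$, then $|\int u\,d\nu|\le\Lambda(B(0,r))^{-1/2}\le r^k$. For $y\in B(0,r/2)$ we also have $|u-J_yu|\le Cr^k$ on $B(0,r)$. Therefore $|\int P\,d\nu|\le Cr^k\|P\|_y$, and so $|\int J_yF\,d\nu|\le Car^k$.

Let $T=\sum_{j<\mu}T_j$ be the Taylor polynomial of $F$ at $0$ of degree $\mu-1$, with $T_j$ homogeneous of degree $j$. By the bound on $\nabla^\mu F$, the polynomial $y\mapsto\int J_yT\,d\nu$ is also bounded by $Car^k$ on $B(0,r/2)$. Rescale to $r=1$. The coefficients of this polynomial are then $O(a)$.

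For $j\ge k$, the polynomial $y\mapsto\int J_yT_j\,d\nu$ has degree at most $j$, and its coefficients are bounded by $C$ times the largest coefficient of $T_j$. By Euler's identity, its part of degree $j$ is
$$\sum_{i<k}(-1)^i\binom ji\,T_j(y)=(-1)^{k-1}\binom{j-1}{k-1}T_j(y).$$
The factor on the right is not zero. Descending induction on $j$ shows that $T_{\mu-1},\dots,T_k$ have coefficients $O(a)$, and the lemma follows. ∎

**THEOREM 4.2.** *Let $q\ge\mu>k$, and let $b\ge h$ be a bandwidth. Suppose that some $\lambda$-accurate $C^\mu$ estimate, linear or not, satisfies $S_\mu\le\lambda b^{k-\mu}$ everywhere. Then there is a $C$-accurate linear $C^q$ estimate with*
$$S_j\le Cb^{k-j}\quad\text{everywhere, for all }k\le j\le q.$$
*Here $C$ depends only on $d,k,q$ and $\lambda$.*

PROOF. Constants in this proof may depend on $q$ and $\lambda$. Put
$$\tau(u)=\sup_y\|J_yu\|_y,\qquad[u]_b=\max_{k\le j\le q}\sup b^{j-k}|\nabla^ju|,\qquad\|u\|_*=[u]_b+\tau(u),$$
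where the last two are infinite unless $u\in C^q$. Note that $\tau(u)\le\|u\|$.

*Step 1: smooth approximants in a fixed space.* By (4.1), Lemma 4.1 and homogeneity, every $u\in W$ has an approximant $F_u\in C^{k+1}$ with
$$\tau(F_u-u)+[F_u]+\sup b|\nabla^{k+1}F_u|\le C_0[u].$$

Take an $(\eta,b)$-cover. Put $\Psi F=\sum_l\theta_lT_l$, where $T_l$ is the Taylor polynomial of $F$ at $z_l$ of degree $k$. Taylor's formula and Leibniz's rule give
$$|\nabla^j(F_u-\Psi F_u)|\le C\eta\,(\eta b)^{k-j}[u]\quad(j\le k),\qquad|\nabla^j\Psi F_u|\le C_j(\eta b)^{k-j}[u]\quad(j\ge k),$$
with constants independent of $\eta$. Fix $\eta$ so that $[F_u-\Psi F_u]\le[u]/2$.

For $g\in\mathcal G$ put $u_0=g$ and $u_{i+1}=F_{u_i}-\Psi F_{u_i}$. Then $[u_i]\le2^{-i}$, and $u_i\to0$ locally in $C^{k-1}$. Moreover
$$\sum_{i<m}\Psi F_{u_i}=g-u_m+\sum_{i<m}(F_{u_i}-u_i).$$
The right side converges locally in $C^{k-1}$, and the higher derivatives of the left side converge locally uniformly. The limit $F$ satisfies
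$$[F]_b+\tau(F-g)\le C.\tag{4.2}$$
On $B_l$ it belongs to the space $E_l$ spanned by the restrictions of the products $\theta_mT$ with $\deg T\le k$. This space has bounded dimension and does not depend on $g$.

*Step 2: estimating $F$ on each ball.* Let $Z$ consist of the pairs $(g,F)$ with $F|_{B_l}\in E_l$ for all $l$ and
$$p(g,F):=[g]+[F]_b+\tau(F-g)<\infty.$$
On $Z$ we have
$$\|F\|_*\le p(g,F)+\|g\|_\Lambda.\tag{4.3}$$
Give an element of $E_l$ the infimum of $\|H\|_*$ over its extensions $H$ as its norm. Lemma 2.1 then gives linear statistics $\hat F_l\in E_l$ such that, for the $F$ of Step 1, $\hat F_l-F$ agrees on $B_l$ with a function $H$ satisfying $\|H\|_*\preceq1$.

*Step 3: a local seminorm.* Define
$$N(u)=\inf\Big\{\|H\|_*+[H']+\sup_y|J_yH'|_{y,b(y)}:\ u=H+H'\Big\}.$$
This is finite on $C_c^\infty$ and dominates $[\cdot]$. Each $N_x$ is a norm, because $\|\cdot\|_x$ and $|\cdot|_{x,b(x)}$ are norms.

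To check (2.3), let $N(u)+|J_xu|_{x,r}<1$, and let $\theta$ be a cutoff for $B(x,r)$. If $r\le b(x)/2$, then $b\ge r$ on this ball, and $\theta u$ itself can serve as the second summand.

If $r>b(x)/2$, then $b\le3r$ on the ball. Choose a decomposition $u=H+H'$ of cost below one. Then $|J_xH'|_{x,r}\le C$, and hence $|J_xH|_{x,r}\le C$. Leibniz's rule bounds $[\theta H]_b$, $[\theta H']$ and $|J_y(\theta H')|_{y,b(y)}$. Inequality (2.4) for $\|\cdot\|$ bounds $\tau(\theta H)$. Thus $N$ is local.

*Step 4: joining the pieces.* By (4.3) and Lemma 2.1, there are linear statistics with $N_x(Q_x-J_xF)\preceq1$. By Lemma 3.3, we may assume that they satisfy (3.7) with $\rho=b$.

Lifting an Auerbach basis of $(\mathcal P,N_{z_l})$ gives a linear map $L_l:\mathcal P\to C^q$ with
$$\|L_lP\|_*+|P-J_{z_l}L_lP|_{z_l,b(z_l)}\le CN_{z_l}(P).$$
Put
$$G_l=\hat F_l+L_l(Q_{z_l}-J_{z_l}\hat F_l).$$
The argument of $L_l$ has $N_{z_l}$-norm $\preceq1$. So $G_l-F$ agrees on $B_l$ with a function $H$ satisfying $\|H\|_*\preceq1$. Together with (4.2), this gives the first two hypotheses of Lemma 2.2. Also $|J_{z_l}G_l-Q_{z_l}|_{z_l,b(z_l)}\preceq1$. Together with (3.7) and (2.2), this gives the third. Lemma 2.2 completes the proof. ∎

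## 5. The smoothest accurate estimate.

Let $a_0=a_0(d,k)$ be a sufficiently large constant, and fix $\lambda\ge1$. Let $\beta(x)$ be the supremum of all $r$ with the following property: for every $g\in\mathcal G$ there is a polynomial $P$ of degree at most $k$ such that
$$\|J_y(P-g)\|_y\le a_0\lambda\qquad\text{for all }y\in B(x,r).\tag{5.1}$$
Thus $\beta(x)$ is the radius of the largest window on which a polynomial can follow $g$ to the prescribed accuracy. The choice $P=J_xg$, together with (2.2) and (3.10), shows that $\beta\ge h/2$. Put
$$b_\lambda=\max(\beta,h).$$
Property (5.1) passes to smaller balls. So $b_\lambda$ is either a bandwidth or identically infinite. In the latter case we read $b_\lambda^{k-\mu}$ as zero for $\mu>k$.

**THEOREM 5.1.** *Let $\mu>k$ and $b=b_\lambda(x)<\infty$. There are $K,c>0$, depending only on $d,k,\mu,\lambda$, with the following property. For every $\lambda$-accurate $C^\mu$ estimate $\tilde g$ there are $y\in B(x,Kb)$ and $|\alpha|=\mu$ such that*
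$$S_\mu(\tilde g,y)\ge c\,b^{k-\mu},\qquad\sup_{g\in\mathcal G}\operatorname{Var}\partial^\alpha\tilde g(y)\ge\frac{c}{b^{2\mu}\,\Lambda(B(x,4b))}.$$

PROOF. Let $r=Kb$ with $K\ge8$. Let $\mathcal G_0$ consist of the members of $\mathcal G$ supported in $B(x,4b)$. These functions are bounded by $Cb^k$. For $u\in\mathcal G_0$ put $F_u=E_u\tilde g-E_0\tilde g$. By (4.1), $\|J_y(F_u-u)\|_y\le3\lambda$.

Suppose that $|\nabla^\mu F_u|\le r^{k-\mu}$ on $B(x,r)$ for all $u\in\mathcal G_0$. By Lemma 4.1, $|\nabla^{k+1}F_u|\le C\lambda/r$ on $B(x,4b)$. Let $T$ be the Taylor polynomial of $F_u$ at $x$ of degree $k$. Let $\theta$ be a cutoff for $B(x,4b)$ that equals one on $B(x,3b)$. Then $u'=\theta(F_u-T)$ satisfies $[u']\le C\lambda/K$. Fix $K$ so that $2u'\in\mathcal G_0$.

Consider the seminorm
$$\delta(u)=\inf_{\deg P\le k}\ \sup_{y\in B(x,2b)}\|J_y(P-u)\|_y.$$
Its supremum $\delta_0$ over $\mathcal G_0$ is finite, because $\delta(u)\le\|u\|$. Since $F_u=T+u'$ on $B(x,3b)$, we have $\delta(u)\le3\lambda+\delta(u')$. Therefore $\delta_0\le3\lambda+\delta_0/2$, that is, $\delta_0\le6\lambda$.

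For any $g\in\mathcal G$, the function $\theta(g-J_xg)$ lies in $C_1\mathcal G_0$ with $C_1=C_1(d,k)$. So $\delta(g)\le6C_1\lambda<a_0\lambda$. This gives $\beta(x)\ge2b$, a contradiction.

Hence there are $u\in\mathcal G_0$, $y\in B(x,r)$ and $|\alpha|=\mu$ such that $X=\partial^\alpha\tilde g(y)$ satisfies $|E_uX-E_0X|>r^{k-\mu}$. The first bound follows.

For the second we use the Cramér–Rao inequality along a segment, as in Low (1995):
$$\Big|\frac d{dt}E_{tu}X\Big|\le\|u\|_\Lambda\,(\operatorname{Var}_{tu}X)^{1/2},\qquad0\le t\le1.$$
Integrate over $t$ and use $\|u\|_\Lambda^2\le Cb^{2k}\Lambda(B(x,4b))$. ∎

On the line the first bound can be attained. The reason is that a window of length $O(b_\lambda)$ always determines the whole Taylor polynomial well.

**LEMMA 5.2.** *Let $d=1$ and $b=b_\lambda(x)<\infty$. If $[u]\le1$ and $\int_{B(x,4b)}u^2\,d\Lambda\le1$, then*
$$|J_xu|_{x,b}\le C,\qquad\|J_xu\|_x\le C,$$
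*where $C=C(k)$. In particular, $|P|_{x,b}\le C\|P\|_x$ for all $P\in\mathcal P$.*

PROOF. Put $r=16b$ and $I=B(x,4b)$. Let $j<k$ maximize $r^j|u^{(j)}(x)|$, and suppose that the maximum is at least $3r^k$. Taylor's formula then gives
$$|u^{(j)}|\ge\tfrac23|u^{(j)}(x)|-r^{k-j}\ge r^{k-j}\quad\text{on }I.$$

Let $g\in\mathcal G$ and $f=g-J_xg$, so that $|f^{(j)}|\le r^{k-j}$ on $I$. We claim that some polynomial $P$ of degree below $j$ satisfies
$$|f-P|\le\psi:=\min(|u|,r^k)\quad\text{on }I.\tag{5.2}$$
For $j=0$ take $P=0$. For $j\ge1$, Helly's theorem reduces the claim to $j+1$ distinct points $s_0,\dots,s_j\in I$. Let $\sum_ic_if(s_i)$ be the divided difference of $f$ at these points. The inequalities (5.2) can be met there exactly when
$$\Big|\sum_ic_if(s_i)\Big|\le\sum_i|c_i|\,\psi(s_i).$$
The left side is at most $r^{k-j}/j!$. If $\psi(s_i)=r^k$ for some $i$, the right side is at least $r^{k-j}$, since $|c_i|\ge r^{-j}$. Otherwise it is at least $|\sum_ic_iu(s_i)|\ge r^{k-j}/j!$. This proves (5.2).

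By (5.2), $|P|\le2r^k$ on $I$, and $\int_I(f-P)^2d\Lambda\le1$. Let $\theta$ be a cutoff for $I$ that equals one on $B(x,3b)$. Then $\|\theta(f-P)\|\le C(k)\le a_0$. So $J_xg+P$ satisfies (5.1) on $B(x,2b)$. Since $g$ was arbitrary, this contradicts $\beta(x)\le b$.

The maximum is therefore below $3r^k$, which gives the first inequality. It implies $\|\theta u\|\le C$, which gives the second. ∎

**THEOREM 5.3.** *Let $d=1$ and $\lambda\ge1$. For every design with at least $k$ distinct points there is a $C(k)\lambda$-accurate linear estimate $\hat g$ with $C^\infty$ weights such that*
$$S_\mu(\hat g,x)\le C(k,\mu)\,\lambda\,b_\lambda(x)^{k-\mu}\qquad\text{for all }x\text{ and all }\mu>k.$$
*Its value at $x$ uses only the observations with $|t_i-x|\le6b_\lambda(x)$. Thus it attains, simultaneously for all $x$ and $\mu$, the order of the roughness bound that Theorem 5.1 imposes on $\lambda$-accurate estimates.*

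PROOF. Let $b=b_\lambda$ be finite, and take a $(1/8,b)$-cover. Put $\tau_l(u)=\sup_{y\in B_l}\|J_yu\|_y$. This is a norm on the polynomials of degree at most $k$. Let $\Lambda_l$ be the restriction of $\Lambda$ to $\bigcup_{y\in B_l}B(y,4b(y))$. This set lies within distance $6b(x)$ of every $x\in B_l$.

For pairs $(g,P)$ with $g\in W$ and $\deg P\le k$, put $p(g,P)=[g]+\tau_l(P-g)$. By Lemma 5.2,
$$\tau_l(P)\le C\big(p(g,P)+\|g\|_{\Lambda_l}\big).$$
Since $b/8<\beta$, every $g\in\mathcal G$ has a $P$ with $p(g,P)\le C\lambda$. Apply Lemma 2.1 to the observations in the support of $\Lambda_l$. It gives a polynomial $G_l$ of degree at most $k$, linear in these observations, with $\tau_l(G_l-g)\preceq\lambda$.

By Lemma 5.2 again,
$$\sup_{y\in B_l}|J_y(G_l-g)|_{y,b(y)}\preceq\lambda.$$
This gives the third hypothesis of Lemma 2.2 with $a=\lambda$. It also gives $\sup_{B_l}|G_l-J_{z_l}g|\preceq\lambda b(z_l)^k$, and hence $|G_l^{(k)}|\preceq\lambda$. So Lemma 2.2 applies for every $q$.

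If $b\equiv\infty$, compactness gives for each $g$ one polynomial satisfying (5.1) on all of $\mathbb R$. Use $\tau=\sup_y\|J_y\cdot\|_y$ in place of $\tau_l$, and the inequality $\tau(g)\le\|g\|$ in place of Lemma 5.2. Lemma 2.1 then yields a $C\lambda$-accurate estimate that is a single polynomial of degree at most $k$. ∎

The classical situation is a special case. Let $t_i=i/n$, $\sigma_i=1$ and $x\in[0,1]$, with $\lambda$ fixed and $n$ large. Then $h\asymp n^{-1/(2k+1)}$, and the minimax risk for function values on $[0,1]$ is of order $h^{2k}$. A polynomial of degree $k$ cannot follow every $g\in\mathcal G$ to within $O(h^k)$ on a window much longer than $h$, so $b_\lambda\asymp h$. The variance bound of Theorem 5.1 becomes $c/(nh^{2\mu+1})$. This is the order of the term minimized by Müller (1984), which therefore cannot be improved by an accurate nonlinear estimate.

In the plane, roughness can be unavoidable although its location is not determined.

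**THEOREM 5.4.** *Let $d=k=2$, $e_0=(0,0)$ and $e_1=(1,0)$. There are absolute constants $c,C$ such that for each $0<\delta\le1/20$ some design of eight points has the following properties.*

(a) *For each $j\in\{0,1\}$, some $C$-accurate linear $C^\infty$ estimate is a quadratic polynomial on $B(e_j,1/4)$.*

(b) *If $\lambda\le c/\delta$, every $\lambda$-accurate $C^3$ estimate has $S_3\ge c/\delta$ somewhere in $B(e_0,3\delta)\cup B(e_1,3\delta)$.*

PROOF. For $j=0,1$ take the cluster
$$(j-\delta,0),\qquad(j,0),\qquad(j+\delta,0),\qquad t_j^*=(j+2\delta,\delta^3).$$
All errors have a common standard deviation $\sigma\le\delta^3$, chosen below. Let $\phi$ be a cutoff for $B(0,1/2)$ with $\phi(0)=1$, and put $\phi_j(z)=\phi((z-t_j^*)/\delta)$.

(a) We treat $j=0$; for $j=1$ interchange the clusters. Let $P_0\in\operatorname{span}\{1,z_1,z_1^2,z_2\}$ interpolate $g\in\mathcal G$ on cluster 0. Then $[P_0]\le1$. The function $f=g-P_0$ satisfies $f(2\delta,0)=O(\delta^2)$ and $f(t_0^*)=0$. Hence $|\partial_2f|\le C/\delta$ on $B(0,2)$.

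Let $P_1(z_1)$ be the quadratic that interpolates $f$ at the three collinear points of cluster 1. Its coefficients are bounded, and $\gamma=(f-P_1)(t_1^*)=O(\delta^2)$. Let $\theta$ be a cutoff for $B(e_1,1/2)$ that equals one on $B(e_1,1/4)$. Then
$$\mathcal Ig=P_0+\theta P_1+\gamma\phi_1$$
is a linear interpolant of the eight values, and $[\mathcal Ig]\le C$. So $\|\mathcal Ig-g\|\le C$.

Choose $\sigma$ so small that $[\mathcal I\varepsilon]\preceq1$ for both choices of $j$. Since $E\|\mathcal I\varepsilon\|_\Lambda^2=8$, we obtain $\|\mathcal IY-g\|\preceq1$. By (2.5), $\mathcal IY$ is $C$-accurate.

(b) Take $g=c_1\delta^2\phi_0\in\mathcal G$. Put $F=E_g\tilde g$ and $H=F-g$. If $\|u\|\le1$ and $|z|\le2$, then
$$|u(t_i)|\le\sigma,\qquad|(J_zu)(e_j)|\le\sigma+C|z-e_j|^2,\qquad|\partial_1u(z)|\le C.$$
Each left side depends only on one Taylor polynomial of $u$. So by (4.1), $H$ obeys the same bounds multiplied by $2\lambda$.

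At $z=(j,y)$ with $\delta\le y\le1$, the second bound says that the derivative of $H(j,y)/y$ is $O(\lambda)$. The third bound gives $H(0,1)-H(1,1)=O(\lambda)$. Since $g(j,\delta)=0$, it follows that
$$|F(0,\delta)-F(1,\delta)|\le C\lambda\delta.\tag{5.3}$$

Suppose that $|\nabla^3F|\le c_1/(4\delta)$ on both balls $B(e_j,3\delta)$. A third difference along the first axis gives
$$|F(j+2\delta,0)|\le c_1\delta^2/4+C\lambda\delta^3.$$
Hence the slopes $s_j=(F(t_j^*)-F(j+2\delta,0))/\delta^3$ satisfy $s_0-s_1\ge c_1/(2\delta)-C\lambda$.

On the other hand $h(e_j)\le6\delta$, so Lemma 4.1 gives $|\nabla^2F|\le C\lambda$ on both balls. Therefore $s_j=F(j,\delta)/\delta+O(\lambda\delta)$, and (5.3) gives $|s_0-s_1|\le C\lambda$. For $\lambda\le c/\delta$ this is a contradiction, and (4.1) gives the assertion. ∎

Consequently, no choice of $b_\lambda$ makes both Theorem 5.1 and Theorem 5.3 true for $d=k=2$ and large $\lambda$. The upper bound and (b) would force $b_\lambda=O(\delta)$ at a point near one cluster. As $\delta\to0$, the lower bound would then contradict (a).

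## 6. Estimation of modes.

The derivatives of the estimate in Theorem 3.4 belong to one function. We may therefore locate a mode by maximizing that function.

**COROLLARY 6.1.** *Let $k\ge3$ and let $B$ be a closed ball. Consider a sequence of designs with $\Lambda_n(U)\to\infty$ for every nonempty open $U\subset B$. Suppose that $[g]<1$ and that $g$ has a unique maximizer $x_0$ on $B$, which is interior and has a nonsingular Hessian. Put $\gamma_n^2=\sum_{i=1}^dR_n(x_0,\partial_i)$.*

(a) *A maximizer $\hat x_n$ on $B$ of the estimate of Theorem 3.4 satisfies $|\hat x_n-x_0|=O_P(\gamma_n)$.*

(b) *There are $c_g>0$ and $g_n\in\mathcal G$, with $g_n\to g$ in $C^2(B)$, such that the following holds for large $n$. Under at least one of $g$ and $g_n$, any given estimate of the mode errs by at least $c_g\gamma_n$ with probability at least $0.3$.*

PROOF. We first show that
$$\sup\{\|u\|_{C^{k-1}(B)}:\ [u]\le1,\ \|u\|_{\Lambda_n}\le1\}\to0.\tag{6.1}$$
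Otherwise we could scale a sequence of such functions down to a fixed positive $C^{k-1}(B)$ norm. By the Arzelà–Ascoli theorem, a subsequence would converge to a nonzero function. This contradicts the assumption on $\Lambda_n$.

(a) Fix $p>d$. The derivatives of $\hat g-g$ are normal variables, so Theorem 3.4 bounds their $p$th moments. By (6.1) and (2.5), $\hat g-g$ is $O_P(1)$ in the Sobolev space $W^{k,p}(B)$ and $o_P(1)$ in $L^p(B)$. The embedding of $W^{k,p}(B)$ in $C^2(B)$ is compact, so $\hat g-g$ is $o_P(1)$ in $C^2(B)$.

Thus $\hat x_n\to x_0$ in probability. With probability tending to one,
$$0=\nabla\hat g(x_0)+\big(\nabla^2g(x_0)+o_P(1)\big)(\hat x_n-x_0).$$
Accuracy gives $|\nabla\hat g(x_0)|=O_P(\gamma_n)$, which proves (a).

(b) By (2.5) there are $u_n$ with $\|u_n\|\le1$ and $|\nabla u_n(x_0)|\ge c\gamma_n$. Put $g_n=g+(1-[g])u_n$. By (6.1), $g_n\to g$ in $C^2(B)$. For large $n$, the function $g_n$ has a unique maximizer on $B$. The expansion used in (a) shows that its distance from $x_0$ is at least $2c_g\gamma_n$.

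The laws of the data under $g$ and $g_n$ differ by a standardized normal shift of length at most one. Every test between them therefore has an error probability of at least $\Phi(-1/2)>0.3$. ∎
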